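# Chebyshev semi-iterative methods, alternating relaxation methods, and orderings of symmetric matrices

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction

We consider the iterative solution of the matrix equation

$$\vec x=B\vec x+\vec g, \tag{1.1}$$

where $B=(b_{jl})$ is a real symmetric $N\times N$ matrix whose spectral radius satisfies

$$0<\varrho=\varrho(B)=\frac1{\cosh\sigma}<1,\qquad \sigma>0. \tag{1.2}$$

The matrix $A=I-B$ is positive definite. We write $\tau(M)$ for the spectral norm of a matrix $M$, and $\tau_A(M)$ for the operator norm belonging to the *energy norm* $\|\vec y\|_A=(\vec y^{\,T}A\vec y)^{1/2}$. The two norms agree when $M$ is a polynomial in $B$.

Golub and Varga [5, Part I, Theorem 1] compared four methods, each of which multiplies by $B$ once per iteration. They proved that

$$\frac1{\cosh m\sigma}=\tau(\tilde p_m(B))<\tau(r_m(B))<\tau(t_m(B))<\tau(B^m),\qquad m>1. \tag{1.3}$$

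Here $\tilde p_m(B)$ is the error operator for $m$ steps of the Chebyshev semi-iterative method. The operators $r_m(B)$ and $t_m(B)$ belong to successive overrelaxation on a doubled system, with two different starting procedures. Our purpose is to extend (1.3) to the left, for every matrix $B$ which it covers, without increasing the number of multiplications by off-diagonal entries of $B$.

Little can be gained if $B$ is accessible only through matrix-vector products. In large dimension, the Chebyshev method is then optimal in the worst case among deterministic methods [11], and randomization saves at most a constant factor in the number of products [3, 16]. Relaxation methods use the entries of $B$ in a different way, and they are known to do better under structural assumptions. If $B$ is cyclic of index 2, the rate of convergence can be doubled [5, Part II]. If $B$ is non-negative with zero diagonal, a theorem of Kahan shows that successive overrelaxation is asymptotically at least as fast as the Chebyshev method [19, Ch. 12].

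For general $B$, the closest earlier work concerns the Chebyshev acceleration of symmetric relaxation [6, 15, 17, 19]. Its analysis depends on the norm of the triangular part of $B$. The gain is very large when this norm is small enough, but the norm can be of order $\varrho\log N$ [10, 12]. Oswald and Zhou [13, Theorem 3], following a suggestion of Kashin, deduced from the solution of the Kadison–Singer problem [9] that some ordering of the unknowns brings the norm of the strictly triangular part down to $2907\varrho$. They asked for better constants.

In § 2 we describe an alternating Chebyshev method. Its first $2m-1$ sweeps use each off-diagonal entry of $B$ exactly $m$ times, and we bound its error operator $H_{2m-1}$ in terms of $\tau(L-L^T)$, where $L$ is the lower triangular part of $B$. The principal step is in § 3, where we prove that every real symmetric matrix has an ordering with

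$$\tau(L-L^T)\le\tfrac94\,\varrho(B), \tag{1.4}$$

and that $9/4$ can be replaced by $2$ if the diagonal is zero. For real matrices, this lowers the constant $2907$ to $17/8$. In § 4 we treat cases in which a good ordering is explicit. In § 5 we conclude that, for every $B$ satisfying (1.2) and a suitable ordering,

$$\tau_A(H_{2m-1})<\frac1{\cosh\frac{4m-2}{3}\sigma}\le\tau_A(\tilde p_m(B)),\qquad m>1. \tag{1.5}$$

The first inequality also holds in the spectral norm, with an additional factor $3$. The Chebyshev rate is thus multiplied by at least $4/3$, whatever the order, the signs, the graph and the spectral radius of $B$. The factor is at least $\sqrt2$ if $B$ has zero diagonal. If $B$ is non-negative, it is at least $2$, in every ordering.

Two restrictions should be kept in mind. First, the ordering in (1.4) is shown to exist, but we give no efficient way of finding it in general, and the cost of finding it is not counted. Second, our measure of work omits $O(N)$ vector operations per sweep. These are more numerous than in the Chebyshev method, and they matter when $B$ has very few entries per row.

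## § 2. Alternating Sweeps

Let an ordering of the unknowns be given. Write $B=L+L^T$, where $L$ is lower triangular with diagonal entries $b_{jj}/2$, and put $S=L-L^T$. We assume in this section that

$$\tau(S)\le s\varrho,\qquad s\ge1, \tag{2.1}$$

and we define $\eta,\theta,\nu$ and $\alpha>0$ by

$$\eta=1+(s-1)\varrho^2,\qquad \theta=\frac2{1+\eta},\qquad \nu=s+\frac{(s-1)^2}{4}(1-\varrho^2),\qquad \sinh\alpha=\frac{\sinh\sigma}{\sqrt\nu}. \tag{2.2}$$

Let $L_n=L$ for odd $n$, and $L_n=L^T$ for even $n$. Given a guess $\vec\beta^{(0)}$, we compute $\vec z^{(0)}=L^T\vec\beta^{(0)}$. For $n\ge0$, sweep number $n+1$ solves the triangular system

$$\vec v=(1-\theta)\vec\beta^{(n)}+\theta\{L_{n+1}\vec v+\vec z^{(n)}+\vec g\} \tag{2.3}$$

and then sets

$$\begin{aligned}\vec\beta^{(n+1)}&=\omega_{n+1}\vec v+(1-\omega_{n+1})\vec\beta^{(n-1)},\\ \vec z^{(n+1)}&=\omega_{n+1}L_{n+1}\vec v+(1-\omega_{n+1})\vec z^{(n-1)},\end{aligned} \tag{2.4}$$

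where

$$\omega_1=1,\qquad \omega_{n+1}=\frac{2\cosh\alpha\,\cosh n\alpha}{\cosh(n+1)\alpha},\quad n\ge1. \tag{2.5}$$

We call this the *alternating Chebyshev method*.\* By induction, $\vec z^{(n)}=L_n\vec\beta^{(n)}$, so that (2.3) is a forward or backward relaxation sweep with factor $\theta\le1$.

Once $\vec v$ is known, $L_{n+1}\vec v$ can be read off from (2.3). Each sweep therefore uses only one triangle of $B$, and uses it once. Including the computation of $\vec z^{(0)}$, *the first $2m-1$ sweeps multiply by each off-diagonal entry of $B$ exactly $m$ times*, as do $m$ iterations of each method in (1.3).

> \* For an even number of sweeps and zero diagonal, this is the accelerated symmetric relaxation method of Sheldon [17], with a particular choice of parameters; compare also the alternating-triangular method [15]. The reuse of triangular products is known from Conrad and Wallach [2] and Eisenstat [4].

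Define $H_n$ by $\vec x-\vec\beta^{(n)}=H_n(\vec x-\vec\beta^{(0)})$, and let

$$W=(1+\eta)I-2L=\eta I+A-S,\qquad K=(\eta I-A-S)W^{-T}=2\eta W^{-T}-I.$$

The error operators of the forward and backward sweeps (2.3) are

$$G=I-2W^{-1}A=W^{-1}KW^T,\qquad G'=I-2W^{-T}A=W^{-T}K^TW. \tag{2.6}$$

Since $(AG)^T=AG'$, they are adjoint in the energy inner product. Hence

$$\tau_A(G)^2=\varrho(G'G)=\varrho(K^TK)=\tau(K)^2. \tag{2.7}$$

To estimate $\tau(K)$, we abbreviate

$$p=\varrho^2,\qquad d=s-1,\qquad Q=1+s^2+d^2p=2s+d^2(1+p),\qquad T=\frac{4\eta\nu}{1-p}.$$

Let $\vec y$ be a real unit vector, and write $\vec y^{\,T}B\vec y=\varrho\cos\varphi$ with $0\le\varphi\le\pi$. We have $\eta I-A-S=dpI+B-S$, and $S\vec y$ is orthogonal to $\vec y$. The component of $(\eta I-A-S)\vec y$ along $\vec y$ is therefore $dp+\varrho\cos\varphi$, and its orthogonal component has length at most $\varrho\sin\varphi+s\varrho$. Thus

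$$\|(\eta I-A-S)\vec y\|^2\le p\{Q+2d\varrho\cos\varphi+2s\sin\varphi\}. \tag{2.8}$$

From $\eta=1+dp$ and $4\nu=4s+d^2(1-p)$, we obtain $T\ge(1+dp)(4s+d^2)\ge Q$, together with

$$(1-p)T-2Q-4dp=(1-p)d^2(dp-1),$$

$$Q^2-4s^2-4d^2p=d^2\{4\nu+4dp+d^2p(3+p)\}.$$

Adding $T$ times the first identity to the second gives

$$(T-Q)^2-p(T+2d)^2-4s^2=d^2\{4\nu d^2p^2+4dp+d^2p(3+p)\}\ge0.$$

By the Cauchy–Schwarz inequality, it follows that $\varrho(T+2d)\cos\varphi+2s\sin\varphi\le T-Q$. As $\sinh^2\sigma=(1-p)/p$, the estimate (2.8) now yields

$$\|(\eta I-A-S)\vec y\|^2\le pT(1-\varrho\cos\varphi)=\frac{4\eta}{\sinh^2\alpha}\,\vec y^{\,T}A\vec y .$$

Consequently,

$$\|W^T\vec y\|^2=\|(\eta I-A-S)\vec y\|^2+4\eta\,\vec y^{\,T}A\vec y\ge\cosh^2\alpha\,\|(\eta I-A-S)\vec y\|^2,$$

that is,

$$\tau(K)\le1/\cosh\alpha. \tag{2.9}$$

Let $C_n$ be the Chebyshev polynomial of degree $n$, and put $P_n(u)=C_n(u\cosh\alpha)/\cosh n\alpha$. Then $P_0=1$, $P_1=u$, and $P_{n+1}=\omega_{n+1}uP_n+(1-\omega_{n+1})P_{n-1}$. Consider

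$$\mathcal G=\begin{pmatrix}0&G'\\G&0\end{pmatrix}=\begin{pmatrix}W^{-T}&0\\0&W^{-1}\end{pmatrix}\begin{pmatrix}0&K^T\\K&0\end{pmatrix}\begin{pmatrix}W^T&0\\0&W\end{pmatrix}. \tag{2.10}$$

By (2.4) and induction, $H_n$ is the upper left block of $P_n(\mathcal G)$ for even $n$, and the lower left block for odd $n$. The matrix $\mathcal G$ is self-adjoint when both components carry the energy inner product, and the middle factor in (2.10) is symmetric. By (2.9), $|P_n|\le1/\cosh n\alpha$ on their common spectrum. This gives us

**Lemma 1.** *If (2.1) holds, then for all $n\ge0$,*

$$\tau_A(H_n)\le\frac1{\cosh n\alpha},\qquad \tau(H_n)\le\frac{\tau(W)\,\tau(W^{-1})}{\cosh n\alpha}. \tag{2.11}$$

We now simplify these bounds for $1\le s\le7/3$. The function

$$\frac1u\Big(\coth u-\frac1u\Big)=\sum_{n\ge1}\frac2{u^2+\pi^2n^2}$$

decreases for $u>0$. Also, the series of $\tanh^{-1}$ shows that $\sigma\coth\sigma-1\ge\frac13\tanh^2\sigma=\frac13(1-\varrho^2)$. Therefore

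$$\ln\frac{\sinh^2\sigma}{s\sinh^2(\sigma/\sqrt s)}=2\int_{\sigma/\sqrt s}^{\sigma}\Big(\coth u-\frac1u\Big)du\ge\frac{s-1}{s}(\sigma\coth\sigma-1)\ge\frac{s-1}{3s}(1-\varrho^2).$$

Since $s-1\le4/3$, the last quantity is at least $\nu/s-1$. This in turn is at least $\ln(\nu/s)$, strictly so if $s>1$. Hence $\alpha\ge\sigma/\sqrt s$, strictly if $s>1$.

Next, $W=(1+\eta)I-B-S$ gives $\tau(W)\le1+\eta+(1+s)\varrho$. For unit vectors we have $\vec y^{\,T}W\vec y\ge1+\eta-\varrho$, so that $\tau(W^{-1})\le1/(1+\eta-\varrho)$. Moreover,

$$1+\eta-\varrho-s\varrho=(1-\varrho)\{2-(s-1)\varrho\}\ge0 .$$

Thus $\tau(W)\tau(W^{-1})\le1+(2+s)/s$. Combining these estimates, we have

**Lemma 2.** *If (2.1) holds with $1\le s\le7/3$, then for all $n\ge1$,*

$$\tau_A(H_n)\le\frac1{\cosh(n\sigma/\sqrt s)},\qquad \tau(H_n)\le\frac{2+2/s}{\cosh(n\sigma/\sqrt s)}. \tag{2.12}$$

*Both inequalities are strict if $s>1$.*

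As two sweeps cost one product with $B$, the Chebyshev rate $\sigma$ is multiplied by at least $2/\sqrt s$. For any fixed $s$, the ratio $2\alpha/\sigma$ tends to $2/\sqrt s$ as $\varrho\to1$. To obtain a uniform gain from Lemma 1, we therefore need an ordering with $s<4$.

## § 3. Orderings of General Symmetric Matrices

In this section $B$ is any real symmetric matrix of order $N\ge2$, scaled so that $\varrho(B)\le1$. We denote by $B_0$ the matrix $B$ with its diagonal replaced by zero. We put $s=2$ if $B=B_0$, and $s=9/4$ otherwise. For $\xi\in\mathbb R^N$, let

$$S(\xi)=\big(\operatorname{sgn}(\xi_j-\xi_l)\,b_{jl}\big),\qquad \chi_\xi(x)=\det(xI-iS(\xi)). \tag{3.1}$$

If the $\xi_j$ are distinct and the unknowns are arranged by increasing $\xi_j$, then $S(\xi)$ becomes the matrix $L-L^T$ of that ordering. Since $S(\xi)$ is real and skew-symmetric, the spectrum of the Hermitian matrix $iS(\xi)$ is symmetric about $0$. The largest zero of $\chi_\xi$ is therefore $\tau(S(\xi))$. We shall choose $\xi$ at random and study the expectation $\mathsf E\chi_\xi$.\*

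> \* This is the method of interlacing families of Marcus, Spielman and Srivastava [8, 9], and the induction below is a variant of their barrier argument. The polynomials which arise are mixed determinants. Their stability was studied by Borcea and Brändén [1], and they were applied to matrix paving in [7, 14]. What is added here is their use for orderings, and the bound on their zeros in Lemma 4.

A real polynomial is *stable* if it does not vanish when all its variables lie in the open upper half-plane. A stable polynomial in one variable has only real zeros. We use two known facts.

**(A)** [18, § 2]. If $J$ is Hermitian and $Y$ is a diagonal matrix of independent variables, then $\det(Y-J)$ is stable. The following operations take a stable polynomial to a stable polynomial or to zero: differentiation, identification of variables, an increasing real affine substitution in a variable, and giving a variable a real value.

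**(B)** [8, § 4]. Let $f_1,\dots,f_k$ be monic real polynomials of the same degree, all of whose convex combinations have only real zeros. If $f$ is one such combination, then the largest zero of some $f_j$ is at most the largest zero of $f$.

We call a polynomial *normalized* if it has degree one in each variable, and the product of all its variables has coefficient $1$. Let $F$ be normalized and stable. Single out a group $y_1,\dots,y_q$ of its variables, denote the others by $w$, and write

$$F=a(w)\,y_1\cdots y_q-\sum_{n=1}^q a_n(w)\prod_{k\ne n}y_k+(\text{terms of degree}\le q-2\text{ in the group}). \tag{3.2}$$

With a new variable $x$, define

$$\mathcal MF=a(w)\,x-\sum_{n=1}^q a_n(w)=\frac1{(q-1)!}\,\frac{\partial^{q-1}}{\partial u^{q-1}}F(u,\dots,u;w)\Big|_{u=x/q}. \tag{3.3}$$

The first expression shows that $\mathcal MF$ is normalized. The second, with (A), shows that it is stable. In what follows there are $N$ groups of variables, and $\mathcal M_j$ replaces the group $y_{j1},\dots,y_{jq}$ by $x_j$.

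Let $\xi_1,\dots,\xi_N$ be independent random variables with values in a set of $q$ real numbers. Let $\pi_{jn}$ be the probability that $\xi_j$ is the $n$-th smallest of these numbers. Define Hermitian matrices $\Gamma$ and $J$, of orders $q$ and $Nq$, by

$$\Gamma_{nk}=i\operatorname{sgn}(n-k),\qquad J_{(j,n),(l,k)}=\sqrt{\pi_{jn}\pi_{lk}}\,(B_0)_{jl}\,\Gamma_{nk}.$$

Expansion in principal minors gives

$$\det(Y-J)=\sum_E(-1)^{|E|}\det J[E]\prod_{(j,n)\notin E}y_{jn}.$$

The operator $\mathcal M_j$ replaces the factors from group $j$ by $x_j$, by $1$, or by $0$, according as $E$ contains no index, one index, or several indices of that group. The surviving sets have the form $E=\{(j,n_j):j\in V\}$ with $V\subset\{1,\dots,N\}$. For these,

$$\det J[E]=\prod_{j\in V}\pi_{jn_j}\cdot\det\big((B_0)_{jl}\Gamma_{n_jn_l}\big)_{j,l\in V}.$$

The sum over the $n_j$ is the expectation of the principal minor of $iS(\xi)$ on $V$. Hence

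$$\mathcal M_1\cdots\mathcal M_N\det(Y-J)=\mathsf E\det\big(\operatorname{diag}(x_1,\dots,x_N)-iS(\xi)\big). \tag{3.4}$$

In particular, $\mathsf E\chi_\xi$ has only real zeros, whatever the individual distributions are.

Now condition on the possible values of $\xi_1$. Any convex combination of the resulting conditional expectations is again of the form $\mathsf E\chi_\xi$, with a different distribution for $\xi_1$, and so has only real zeros. By (B), we can fix $\xi_1$ at one of its possible values without increasing the largest zero of the expectation. Repeating this for $\xi_2,\dots,\xi_N$, we obtain

**Lemma 3.** *If the $\xi_j$ are independent and take finitely many values, then $\mathsf E\chi_\xi$ has only real zeros. For some possible value of $\xi$, the norm $\tau(S(\xi))$ is at most the largest of them.*

We next bound the largest zero when each $\xi_j$ is uniformly distributed on $\{1,\dots,q\}$, so that $J=B_0\otimes\Gamma/q$. The eigenvalues $\lambda_1,\dots,\lambda_q$ of $\Gamma/q$ are symmetric about $0$, and therefore

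$$\sum_n\lambda_n^2=1-\frac1q<1,\qquad \lambda_n^2\le\frac12. \tag{3.5}$$

By (3.3), the left side of (3.4) depends only on the values of $\det(Y-J)$ at points where the variables within each group are equal. These values do not change under a unitary diagonalization of $\Gamma$. We may thus replace $\det(Y-J)$ by the normalized stable polynomial

$$F_0=\prod_{n=1}^q\det(Y_n-\lambda_nB_0),\qquad Y_n=\operatorname{diag}(y_{1n},\dots,y_{Nn}). \tag{3.6}$$

With $F_j=\mathcal M_jF_{j-1}$, we have $\mathsf E\chi_\xi(x)=F_N(x,\dots,x)$.

We say that a real point $y$ *lies above* a normalized polynomial $F$ if $F(y')\ge0$ for all $y'\ge y$. Inequalities between points are meant in every coordinate. An affine function which is non-negative on a right half-line has non-negative slope. Hence every derivative of $F$ with respect to distinct variables is then also non-negative for $y'\ge y$. The Taylor coefficients of $F$ at $y$ are thus non-negative, and the highest is $1$. It follows that $F$ and all these derivatives are positive for $y'>y$.

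Put

$$c_{jn}=1-\lambda_nb_{jj},\qquad h_{jn}=\frac{\lambda_n^2(1-b_{jj}^2)}{1+\lambda_nb_{jj}},\qquad\text{so that}\qquad c_{jn}-h_{jn}=\frac{1-\lambda_n^2}{1+\lambda_nb_{jj}}>0. \tag{3.7}$$

Write $b=|b_{jj}|\le1$. Pairing $\lambda_n$ with $-\lambda_n$ and using (3.5), we find

$$\sum_nh_{jn}=(1-b^2)\sum_n\frac{\lambda_n^2}{1-\lambda_n^2b^2}\le\frac{1-b^2}{1-b^2/2}\le1-\frac{b^2}2 .$$

Therefore

$$\max_nc_{jn}+\sum_nh_{jn}\le2+\frac b{\sqrt2}-\frac{b^2}2\le s. \tag{3.8}$$

The *base point* of $F_j$ has coordinates $x_l=s$ for $l\le j$, and $y_{ln}=c_{ln}$ for $l>j$. The *test points* of $F_j$ are the base point itself and the points obtained from it by lowering a single coordinate $y_{ln}$ to $h_{ln}$. We prove by induction on $j$ that

$$\text{every test point of }F_j\text{ lies above }F_j. \tag{3.9}$$

At the base point of $F_0$, the matrix $Y_n-\lambda_nB_0$ equals $I-\lambda_nB$, which is positive definite. For $|\mu|\le1$ we have $(1-\lambda_n\mu)^{-1}\le(1+\lambda_n\mu)/(1-\lambda_n^2)$. Hence

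$$\big[(I-\lambda_nB)^{-1}\big]_{ll}\le\frac{1+\lambda_nb_{ll}}{1-\lambda_n^2}=\frac1{c_{ln}-h_{ln}}.$$

Thus $I-\lambda_nB$ remains positive semidefinite when its $l$-th diagonal entry is lowered by $c_{ln}-h_{ln}$. It also remains so when any diagonal entries are afterwards increased. This proves (3.9) for $j=0$.

Assume (3.9) for $F=F_{j-1}$. Write $F$ in the form (3.2) with respect to group $j$, and abbreviate $c_n=c_{jn}$, $h_n=h_{jn}$. Let $w^0$ be the base value of the other variables. A test point of $F_j$ has the form $(s;w^1)$, where $w^1\le w^0$ differs from $w^0$ in at most one coordinate. The point $(c_1,\dots,c_q;w^1)$ is a test point of $F$, and so lies above $F$.

For $w>w^1$ we therefore have $a(w)>0$, and the polynomial $f_w(u)=F(c_1+u,\dots,c_q+u;w)$ is positive for $u>0$. By (A), its zeros are real. Thus

$$f_w(u)=a(w)\prod_{k=1}^q(u+\gamma_k(w)),\qquad 0\le\gamma_1(w)\le\dots\le\gamma_q(w). \tag{3.10}$$

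Comparison of the coefficients of $u^{q-1}$ gives

$$\Phi(w):=\sum_n\frac{a_n(w)}{a(w)}=\sum_nc_n-\sum_k\gamma_k(w). \tag{3.11}$$

Since $F_j=a(w)(x_j-\Phi(w))$, it suffices by continuity to show that $\Phi(w)\le s$ for all $w>w^1$. We need three observations.

First, let $w'$ arise from $w>w^1$ by increasing one coordinate by $\delta\ge0$. We claim that

$$\gamma_k(w)\le\gamma_k(w')\quad(1\le k\le q),\qquad \gamma_k(w')\le\gamma_{k+1}(w)\quad(1\le k<q). \tag{3.12}$$

Indeed, $f_{w'}=f_w+\delta f^*$, where $f^*$ has degree at most $q$ and does not depend on $\delta$. By (A), this is a stable polynomial in $(u,\delta)$. It follows that $\operatorname{Im}(f^*/f_w)\le0$ for $\operatorname{Im}u>0$, since otherwise $\delta=-f_w/f^*$ would give a zero with both variables in the upper half-plane. The poles of $f^*/f_w$ are therefore simple, with positive residues, and we can write

$$\frac{f^*(u)}{f_w(u)}=\kappa+\sum_k\frac{z_k^2}{u+\gamma_k(w)}$$

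with real $z_k$. Here $\kappa\ge0$, being a first derivative of $a$ divided by $a$. Consequently, the numbers $\gamma_k(w')$ are the eigenvalues of

$$\operatorname{diag}(\gamma_1(w),\dots,\gamma_q(w))+\frac{\delta}{1+\delta\kappa}\,zz^T .$$

Now (3.12) is the interlacing of eigenvalues under a positive semidefinite perturbation of rank at most one.

Second, the coefficient in $F$ of the product of all the variables $w$ is exactly $y_1\cdots y_q$. This holds for $F_0$ because $B_0$ has zero diagonal, and it is preserved by $\mathcal M_1,\dots,\mathcal M_{j-1}$. As all coordinates of $w$ tend to $+\infty$, we therefore have $f_w(u)/a(w)\to\prod_n(u+c_n)$. By (3.12), $\gamma_q$ is non-decreasing in each coordinate, so that

$$\gamma_q(w)\le\max_nc_n,\qquad w>w^1. \tag{3.13}$$

Third, the derivative of $F$ with respect to all $y_k$ with $k\ne n$ is $a(w)y_n-a_n(w)$. The test point of $F$ at which $y_n$ is lowered to $h_n$ lies above $F$. Hence $a_n(w)\le h_na(w)$ for $w\ge w^0$, and

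$$\Phi(w)\le\sum_nh_n,\qquad w>w^0. \tag{3.14}$$

Now let $w>w^1$, and put $w'=w+(w^0-w^1)$. Then $w'>w^0$, and $w'$ arises from $w$ by increasing at most one coordinate. From (3.10)–(3.13),

$$\Phi(w)-\Phi(w')=\sum_k\gamma_k(w')-\sum_k\gamma_k(w)\le\gamma_q(w')-\gamma_1(w)\le\max_nc_n .$$

Applying (3.14) at $w'$, and then (3.8), we obtain $\Phi(w)\le s$. This completes the proof of (3.9). For $j=N$ it shows that $F_N(x,\dots,x)>0$ for $x>s$, which is

**Lemma 4.** *If the $\xi_j$ are independent and uniformly distributed on $\{1,\dots,q\}$, then the largest zero of $\mathsf E\chi_\xi$ is at most $s$.*

It remains to exclude ties among the $\xi_j$. With $\xi$ as in Lemma 4, put $\xi'_j=\xi_j+j/(N+1)$. These variables are independent and always distinct. Moreover, $S(\xi')=S(\xi)$ unless two of the $\xi_j$ coincide, and the probability of this tends to zero as $q\to\infty$. Both $\mathsf E\chi_\xi$ and $\mathsf E\chi_{\xi'}$ therefore converge to the same monic polynomial, namely the average of the characteristic polynomials (3.1) over all $N!$ orderings.

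By Lemma 4 and the continuity of zeros, the largest zero of $\mathsf E\chi_{\xi'}$ is at most $s+o(1)$. Lemma 3, applied to $\xi'$, gives an ordering with $\tau(L-L^T)\le s+o(1)$. As there are only finitely many orderings, and the case $N=1$ is trivial, we have

**Theorem 1.** *For every real symmetric matrix $B$, there is a simultaneous permutation of its rows and columns after which*

$$\tau(L-L^T)\le\tfrac94\,\varrho(B). \tag{3.15}$$

*If $B$ has zero diagonal, then $9/4$ can be replaced by $2$.*

The strictly lower triangular part of $B$ is $\frac12(B_0+S)$, and $\tau(B_0)\le2\varrho(B)$. In this ordering its norm is thus at most $\frac{17}8\varrho(B)$, and at most $\frac32\varrho(B)$ if the diagonal is zero.\*

> \* The theorem of Oswald and Zhou [13] also covers complex Hermitian matrices. We have used the reality of $B$ to control both ends of the spectrum of $iS(\xi)$ at once.

## § 4. Explicit Orderings

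In two familiar situations, no search for an ordering is needed. If $B$ has non-negative entries, then the entries of $S$ are bounded in modulus by those of $B$. Hence $\tau(S)\le\varrho(B)$ in every ordering.

Suppose next that $B$ has entries of arbitrary sign, and that the unknowns have colors $\xi_j\in\{1,\dots,k\}$, $k\ge2$, such that $b_{jl}=0$ whenever $j\ne l$ and $\xi_j=\xi_l$. If the unknowns are ordered by color, then $S=S(\xi)$. Let $\varphi_n=(2n-1)\pi/k$. For integers $\ell$ with $|\ell|<k$,

$$\operatorname{sgn}\ell=\frac1k\sum_{n=1}^k\cot\frac{\varphi_n}2\,\sin\ell\varphi_n . \tag{4.1}$$

For $\ell>0$, this follows from $\cot\frac\varphi2\sin\ell\varphi=1+2\sum_{0<a<\ell}\cos a\varphi+\cos\ell\varphi$ and from $\sum_n\cos a\varphi_n=0$ for $0<a<k$. Both sides of (4.1) are odd in $\ell$.

The matrix with entries $b_{jl}\sin((\xi_j-\xi_l)\varphi)$ is the imaginary part of $DBD^*$, where $D=\operatorname{diag}(e^{i\xi_j\varphi})$. Its norm is therefore at most $\varrho(B)$. This gives the following lemma, whose second part is a known bound for Hadamard products; see Mathias [10].

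**Lemma 5.** *Condition (2.1) holds with $s=1$ in every ordering if $B$ is non-negative. For an ordering by $k$ colors, and arbitrary signs, it holds with*

$$s=\frac1k\sum_{n=1}^k\Big|\cot\frac{(2n-1)\pi}{2k}\Big|. \tag{4.2}$$

For $k=2,3,4$, the values of (4.2) are $1$, $2/\sqrt3$ and $\sqrt2$. By Lemma 2, the Chebyshev rate is then multiplied by at least $2$, $1.86$ and $1.68$, respectively.

For $s=1$ and a prescribed ordering, the energy bound of Lemma 2 cannot be improved by any other choice of parameters. To see this, fix $n\ge1$ and take unknowns numbered $0,\dots,n$. Let $d_0=d_n=1$ and $d_l=2$ otherwise, and let the non-zero entries of $B$ be

$$b_{l-1,l}=b_{l,l-1}=\frac{\varrho}{\sqrt{d_{l-1}d_l}},\qquad 1\le l\le n. \tag{4.3}$$

The positive vector $(\sqrt{d_l})$ is an eigenvector with eigenvalue $\varrho$, so that $\varrho(B)=\varrho$. Place the odd unknowns before the even ones, and let the initial error have components $\varepsilon_l=\sqrt{d_l}\cosh((n-l)\sigma)$. Because $\varrho\cosh\sigma=1$, the residual $A\vec\varepsilon$ vanishes except in component $0$.

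Perform $n$ sweeps, alternately forward and backward, with arbitrary relaxation factors. Before each sweep and at the end, allow any linear combination of the earlier iterates whose coefficients have sum one. We claim that after $j$ sweeps only the unknowns $0,\dots,j-1$ can have changed. Indeed, sweep $j$ first treats the unknowns with the parity of $j$. By induction, those with index at least $j$ still have zero residual, and do not change. The same then holds for the unknowns of the other parity with index at least $j+1$.

The final error $\vec e$ therefore has $e_n=\varepsilon_n=1$. Let $\varepsilon_l^*=\varepsilon_{n-l}/\cosh n\sigma$. Then $\varepsilon^*_n=1$, and by the symmetry of (4.3), $A\vec\varepsilon^{\,*}$ vanishes except in component $n$. Hence $(\vec e-\vec\varepsilon^{\,*})^TA\vec\varepsilon^{\,*}=0$, and

$$\|\vec e\|_A\ge\|\vec\varepsilon^{\,*}\|_A=\frac{\|\vec\varepsilon\|_A}{\cosh n\sigma}.$$

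We have proved

**Lemma 6.** *For the non-negative matrix (4.3), in the ordering described, every method consisting of $n$ alternating sweeps and linear combinations as above has an error operator of energy norm at least $1/\cosh n\sigma$.*

## § 5. Comparison of Methods

We now compare $2m-1$ sweeps of the alternating Chebyshev method with $m$ iterations of the methods in (1.3). By § 2, all five use each off-diagonal entry of $B$ exactly $m$ times. The four quantities in (1.3) do not depend on the ordering, and they are the same in the spectral norm and in the energy norm.

In the ordering of Theorem 1, Lemma 2 applies with $s=9/4$, and

$$\frac{2m-1}{\sqrt s}=\frac{4m-2}3=m+\frac{m-2}3\ge m,\qquad m>1.$$

If the diagonal is zero, we may take $s=2$. If $B$ is non-negative, Lemma 5 permits $s=1$. Together with (1.3), this gives

**Theorem 2.** *Let $B$ be any real symmetric matrix with $0<\varrho(B)=1/\cosh\sigma<1$. There is an ordering of the unknowns, depending only on $B$, in which the alternating Chebyshev method with $s=9/4$ satisfies, for every $m>1$,*

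$$\tau_A(H_{2m-1})<\frac1{\cosh\frac{4m-2}3\sigma}\le\tau_A(\tilde p_m(B))<\tau_A(r_m(B))<\tau_A(t_m(B))<\varrho^m(B), \tag{5.1}$$

*and*

$$\tau(H_{2m-1})<\frac3{\cosh\frac{4m-2}3\sigma}. \tag{5.2}$$

*If $B$ has zero diagonal, the same holds for the method with $s=2$, with $(4m-2)/3$ replaced by $(2m-1)/\sqrt2$. If $B$ is non-negative, then in every ordering the method with $s=1$ satisfies*

$$\tau_A(H_{2m-1})\le\frac1{\cosh(2m-1)\sigma},\qquad \tau(H_{2m-1})\le\frac4{\cosh(2m-1)\sigma}. \tag{5.3}$$

By Lemma 6, the first bound in (5.3) is best possible as a bound valid in all orderings. We do not know whether the constants $9/4$ and $2$ of Theorem 1, or the resulting factors $4/3$ and $\sqrt2$, are best possible.

Since $\cosh(a+b)>\frac12e^{b}\cosh a$ for $a,b\ge0$, the bound (5.2) implies

$$\tau(H_{2m-1})<6\,e^{-(m-2)\sigma/3}\,\tau(\tilde p_m(B)),\qquad m>1. \tag{5.4}$$

Thus, in a suitable ordering and for the same number of multiplications by off-diagonal entries, the alternating method has a smaller error operator than each of the four methods of Golub and Varga. This holds in the energy norm for every $m>1$, and in the spectral norm once $(m-2)\sigma\ge3\ln6$. In both norms the advantage grows exponentially with $m$, uniformly in the order of the matrix.
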